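# Embedding bounded-occurrence edit distance into ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract:** A string has *t-bounded occurrence* if no character appears in it more than $t$ times. Such strings interpolate between permutations, whose edit distance embeds into $\ell_1$ with distortion $O(\log n)$, and arbitrary strings of length $n$, for which the best embedding has distortion $2^{O(\sqrt{\log n\log\log n})}$. For intermediate $t$, the best previous bound was the smaller of the latter and $O(t\log n)$.

We prove that edit distance on $t$-bounded-occurrence strings of length at most $n$ embeds into $\ell_1$ with distortion
$$(\log n)^7\cdot 2^{O(\sqrt{\log t\,\log\log t})}.$$
Thus the superpolylogarithmic part of the distortion depends on the amount of repetition and not on the length. Combined with known lower bounds, one of them from a recent preprint, this determines the logarithm of the optimal distortion over unrestricted alphabets up to a constant factor, for all $t\le n$. We also obtain a single embedding of all strings whose guarantee for each pair depends on the less repetitive of the two strings. Our results concern distortion, and we make no claim about running time.

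**Key words and phrases:** edit distance, metric embedding, Ulam metric, bounded-occurrence strings, sketching

## 1 Introduction

The edit distance $\mathrm{ED}(x,y)$ is the number of insertions, deletions and substitutions needed to turn $x$ into $y$. A good embedding into $\ell_1$ makes the tools developed for Hamming distance available for edit distance, and the best possible distortion has been studied for two decades.

Two very different answers have emerged. For permutations, Charikar and Krauthgamer [7] achieved distortion $O(\log n)$, and they suggested that a polylogarithmic bound might extend to all strings. For arbitrary strings, Ostrovsky and Rabani [12] achieved $2^{O(\sqrt{\log n\log\log n})}$, and a recent preprint [11] shows that only the constant in this exponent can be improved. We ask how the first answer turns into the second, and how much repetition a polylogarithmic embedding can tolerate.

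**Bounded-occurrence strings.** Following [7], a string has *$t$-bounded occurrence*, or is *$t$-bounded*, if each character appears in it at most $t$ times. The case $t=1$ is the Ulam metric, and the case $t=n$ imposes no restriction. Numbering the occurrences of each character turns a $t$-bounded string into a permutation. This gives distortion $O(t\log n)$ [7, Theorem 3.2], and to our knowledge the dependence on $t$ has not been improved.

**Embeddings.** A map $f$ into $\ell_1$ has distortion at most $D$ if, after scaling, $\mathrm{ED}(x,y)\le\|f(x)-f(y)\|\le D\cdot\mathrm{ED}(x,y)$ for all $x,y$. Let $D(n,t)$ be the least distortion achievable, over every finite alphabet, for $t$-bounded strings of length at most $n$. Put
$$\psi(t)=\sqrt{\log(4t)\,\log\log(4t)}.$$

### 1.1 Results

Our main result, proved in Section 2, is that $D(n,t)\le(\log n)^7\,2^{O(\psi(t))}$. The lower bounds of [2] and [11] then give, for all large $n$ and all $1\le t\le n$,
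$$\log D(n,t)=\Theta\big(\log\log n+\psi(t)\big).$$
In particular, polylogarithmic distortion is possible exactly when
$$\log t=O\big((\log\log n)^2/\log\log\log n\big).$$
Only the optimality statements depend on [11]. We have not optimized the power of $\log n$, and the bound of [7] remains better when $t\le(\log n)^6$.

**Techniques.** An occurrence of a character can be identified by its *rank* among equal characters, or by its *offset* from a reference point. Both are fragile, since one edit can change $t$ ranks or $n$ offsets. We use ranks only to locate windows, at a cost that is additive in the recursion. Within a window we use rounded offsets, and the windows are chosen so that an edit changes $O(1)$ of these in expectation. Each round divides the remaining ambiguity by $t^{1/H}$, and after $H$ rounds all characters are distinct.

The difficulty is that different characters repeat at different length scales, in the same part of the string. Treating each scale separately would lose a factor $\log n$ in every round. Two devices reduce this loss to a power of $\log t$. The first is a peeling procedure, in which each generation of windows takes care of at least half of the remaining characters. The second is a system of weighted *pins*, which makes the alignments of successive generations agree.

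**Applications.** Section 3 derives the optimal distortion and gives one embedding of all strings that adapts to their repetitiveness. It also treats strings in which each substring of a given length has few occurrences, and gives constant-size sketches.

### 1.2 Related work

Khot and Naor [8] and Krauthgamer and Rabani [9] proved the first unbounded lower bounds for embedding edit distance into $\ell_1$. Andoni and Krauthgamer [2] proved $\Omega(\log n/\log\log n)$ for permutations. Andoni, Indyk and Krauthgamer [1] avoided this bound by embedding permutations into product spaces.

We borrow several ideas. Naming occurrences by rank comes from [7]. Recursively embedding many shifts of a window, and comparing the distributions of their hashes, is the central idea of [12]. Random anchors were used for non-repetitive strings in [4], and hierarchically for permutations in [6]. Charging for changes of displacement resembles the tree distance of [3]. Section 2.4 is a randomized, edit-stable version of the usual passage to sets with uniform branching, as in [5].

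### 1.3 Notation

Logarithms are to base 2, and $\mathrm{LCS}(x,y)$ is the length of a longest common subsequence. Recall that
$$\mathrm{ED}(x,y)\le|x|+|y|-2\,\mathrm{LCS}(x,y)\le2\,\mathrm{ED}(x,y).$$
Hence, to bound expansion up to a factor 2, it suffices to consider a single deletion.

We work in $L_1$, whose finite subsets embed isometrically into $\ell_1$. The symbol $e(\cdot)$ denotes a unit vector indexed by its argument. The *average* of a random map into $L_1$ is the map into $L_1$ of the product space; its distances are the expected distances. We use the following standard form of locality-sensitive hashing (cf. [10]).

**Fact 1.1.** *For every $s>0$ there is a random function $\chi$ on $L_1$, called a hash of scale $s$, with $\Pr[\chi(v)=\chi(v')]=\exp(-\|v-v'\|/s)$.*

Indeed, take a Poisson process of intensity $1/s$, and let $\chi(v)$ be the set of its points between zero and the graph of $v$.

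## 2 Embedding bounded-occurrence strings

**Theorem 2.1.** *For every $n\ge2$, every $t\ge1$ and every finite alphabet, edit distance on $t$-bounded strings of length at most $n$ embeds into $\ell_1$ with distortion $(\log n)^7\,2^{O(\psi(t))}$.*

If $t<\log n$, or if $t$ is below an absolute constant, pad the strings with fresh characters and use the $O(t\log n)$ bound of [7]. So assume that $\log n\le t\le n$ and that $t$ is large. Set
$$H=\Big\lceil\sqrt{\tfrac{\log t}{\log\log t}}\Big\rceil,\quad b=\lceil t^{1/H}\rceil,\quad K=\lceil2\log t\rceil,\quad\kappa=20\log t,\quad L=\lceil100\log n\rceil .$$
Sections 2.1–2.3 construct an embedding with a small additive error for a class of decorated strings. Section 2.4 applies it to $t$-bounded strings, and Section 2.5 removes the error.

### 2.1 Texts and displacement fields

A *text* $X$ is a finite collection of tokens placed at positive integer positions. There are two kinds of tokens.

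- *Letters* may repeat. There is at most one letter at each position, and the number $|X|$ of letters is at most $n$.
- *Pins* have distinct names, and the name determines a positive integer weight $w$. A pin at position $p$ *spans* $[p,p+w)$. The text has *load* at most $m$ if every point lies in at most $m$ spans and the total weight is at most $mn$.

A string is a text without pins, occupying the positions $1,2,\dots$.

A *field* is a function $\Delta:\mathbb Z\to\mathbb Z$ that vanishes far to the left. Its variation is $V(\Delta)=\sum_p|\Delta(p+1)-\Delta(p)|$. Given texts $X,Y$ and a field, each token of $X$ has a cost.

- A letter at $p$ costs 0 if $Y$ has the same letter at $p+\Delta(p)$, and costs 1 otherwise.
- A pin of weight $w$ at $p$ costs $\min\{w,|p'-p-\Delta(p)|\}$ if it lies at $p'$ in $Y$, and costs $w$ if it is absent from $Y$.

Let $J(X,Y)$ be the minimum, over all fields, of $V(\Delta)$ plus the total cost. For strings,
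$$|x|-\mathrm{LCS}(x,y)\le J(x,y).\tag{2.1}$$
To see this, call $p\in[1,|x|]$ a record if $p+\Delta(p)$ exceeds all its earlier values in this range. The records of cost zero form a common subsequence. The gap between the running maximum and $p+\Delta(p)$ is zero at a record, and at a non-record it changes by $-1-\Delta(p)+\Delta(p-1)$. Since the gap is nonnegative, there are at most $V(\Delta)$ non-records.

A text is *$h$-regular* if each letter $c$ comes with scales $r_0(c)=1,r_1(c),\dots,r_h(c)$ that satisfy the two conditions below. The scales depend only on $c$, and are powers of two not exceeding $2n$.

- **(R1)** All occurrences of $c$ lie within $r_h(c)$ consecutive positions.
- **(R2)** For $1\le i\le h$, the occurrences of $c$ in any $r_i(c)$ consecutive positions can be covered by $72b$ intervals of $r_{i-1}(c)$ consecutive positions.

An *$h$-text* is an $h$-regular text of load at most $H-h$. Removing tokens preserves this property.

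We consider three kinds of change. An *erasure* removes one letter and moves nothing. A *stretch* at $z\ge1$ adds 1 to every position $p\ge z$. A *pin change* alters only pins. Its size is the sum of $w$ over the pins added or removed, plus $\min\{w,g\}$ for each pin moved by distance $g$.

**Proposition 2.2.** *There is an absolute constant $C$ such that the following holds with*
$$P_h=CH^3L^2(C\log^3t)^h,\qquad A_h=bL^3P_h,\qquad\eta_h=(CK)^h2^{-K}.$$
*For $0\le h\le H$ there is a map $F_h$ from $h$-texts to $L_1$, vanishing on the empty text, such that:*

*(a) Two $h$-texts that differ by an erasure or a stretch have images at distance at most $A_h$. If they differ by a pin change of size $d$, the distance is at most $dP_h$.*

*(b) All $h$-texts $X,Y$ satisfy $J(X,Y)\le\|F_h(X)-F_h(Y)\|+\eta_h|X|$.*

Since $t$ is large and $t\ge\log n$, we have $A_h\le t^6$ and $\eta_h\le1/t$ throughout.

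### 2.2 Texts with distinct letters

We first prove Proposition 2.2 for $h=0$. By (R1) the letters are distinct, so we treat them as pins of weight 1. This preserves costs and gives load at most $\Lambda=H+1$.

Let $\theta$ range over the powers of two up to the first one that is at least $\Lambda n$. There are at most $L$ such *levels*. For each token name $a$, choose independent uniform numbers $\xi_a\in[0,w_a)$ and $u_a\in[0,1]$. Order the tokens by their *perturbed positions* $p_a+\xi_a$. Call $a$ *$\theta$-marked* if $u_a\le Lw_a/\theta$. Put a sentinel at position 0, first in the order and marked at all levels. With $U$ uniform between 0 and the top level, define
$$G(X)=\sum_\theta\ \sum_{\substack{a,c\text{ consecutive}\\ \theta\text{-marked tokens}}}\theta\cdot e\big(\theta,a,c,\lfloor(p_c-p_a+U)/\theta\rfloor\big).$$

*Expansion.* Removing a token of weight $w$ changes at most three terms at each level where it is marked. This costs $O(L^2w)$ in expectation, and handles erasures.

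In a pin change, first remove from both texts the pins that appear, disappear, or move by at least their weight. Each remaining token moves by some $g_a$ with $|g_a|<w_a$. Two tokens exchange order with probability at most $|g_a-g_c|/\max\{w_a,w_c\}$. They can do so only if they are *near*, meaning that $|p_a-p_c|\le3\max\{w_a,w_c\}$. For each $a$,
$$\sum_{c\text{ near }a}\frac{\min\{w_a,w_c\}}{\max\{w_a,w_c\}}=O(\Lambda).$$
Indeed, the lighter near tokens have total weight $O(\Lambda w_a)$, and each heavier dyadic weight class contains $O(\Lambda)$ near tokens.

Remove from both texts the lighter token of every exchanged pair. The expected weight removed is $O(\Lambda\sum|g_a|)$, and the choice is independent of the marks. The two orders now agree, and the rounded differences contribute $O(\sum|g_a|)$ per level in expectation. So a pin change of size $d$ costs $O(\Lambda L^2d)$.

In a stretch at $z$, every exchanged pair includes one of the at most $\Lambda$ unmoved tokens that span $z$. The same argument removes expected weight $O(\Lambda^2)$. After that, only $O(\Lambda)$ differences change at each level, each by 1. So a stretch costs $O(\Lambda^2L^2)$.

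*Contraction.* With probability at least $1/2$, for every level $\theta$, every run of consecutive tokens of $X$ with total weight at least $\theta$ contains a $\theta$-marked token. This follows from a union bound, since each such run fails with probability at most $e^{-L}$. Fix perturbations and marks with this property.

Let $\theta_c$ be the highest level at which $c$ is marked. Let the *parent* of $c$ be the preceding $\theta_c$-marked token of $X$. This defines a tree whose preorder is the order of the tokens. The subtree of $c$ is a run with no token marked above level $\theta_c$, so its weight is at most $2\theta_c$.

Let $\delta(c)$ be the position of $c$ in $Y$ minus its position in $X$. If $a$ is the parent of $c$, put $m_c=\min\{\theta_c,|\delta(c)-\delta(a)|\}$, with $m_c=\theta_c$ if either token is absent from $Y$. Then $\mathbb E_U\|G(X)-G(Y)\|\ge m:=\sum_cm_c$.

Reject the subtree of every $c$ with $m_c=\theta_c$. The rejected weight is at most $2m$. The accepted tokens form a subtree containing the sentinel, so the variation of $\delta$ along them, in order, is at most $2m$.

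Let $\Delta(p)$ be the value of $\delta$ at the last accepted token with perturbed position less than $p$, or zero if there is none. The cost of an accepted token is at most the sum of the jumps of $\delta$ at perturbed positions within its span. Each jump is counted at most $\Lambda$ times. Hence $J(X,Y)=O(\Lambda m)$.

Taking $F_0$ to be the average of $G$, multiplied by a suitable $O(\Lambda)$ factor, proves the case $h=0$. □

### 2.3 The recursive step

Let $h\ge1$ and suppose that $F_{h-1}$ is given. Write $r,A,P,\eta$ for $r_{h-1},A_{h-1},P_{h-1},\eta_{h-1}$. Let $\Theta$ be the power of two in $(2n,4n]$.

**Offsets.** Let $Z$ be an $h$-regular text of load at most $H-h+1$. Let $\sigma(Z)$ be the sum of $1/r(c)$ over its letters. Choose $U$ uniformly in $\{0,\dots,\Theta-1\}$, and replace each letter $c$ at position $p$ by $(c,\lfloor(p+U)/r(c)\rfloor)$, keeping its scales $r_0,\dots,r_{h-1}$. The result $Z_U$ is an $(h-1)$-text.

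Let $\Phi(Z)$ be the average of $F_{h-1}(Z_U)$. Refining letters cannot decrease $J$, so
$$J(Z,Z')\le\|\Phi(Z)-\Phi(Z')\|+\eta|Z|.\tag{2.2}$$
An erasure changes $\Phi$ by at most $A$, and a pin change of size $d$ by at most $dP$. A stretch changes the label of each letter with probability at most $1/r(c)$. Erasing these letters on both sides shows that a stretch changes $\Phi$ by at most $(1+2\sigma(Z))A$.

**Anchors and blocks.** Let $X$ be an $h$-text. The $j$th occurrence of the letter $c$ has the *name* $(c,j)$. Give every possible name an independent uniform number $u\in[0,1]$. For $\theta=1,2,4,\dots,\Theta/2$, an occurrence of $c$ is a *$\theta$-anchor* if
$$u\le L/\max\{r(c),\theta\}.$$

Cutting $[0,\infty)$ at the $\theta$-anchors gives the *blocks* $[q,q')$ of level $\theta$. The *root* $[0,\infty)$ is the only block of level $\Theta$. The blocks form a tree, and we write $\theta_v$ for the level of a block $v$. The *identity* of a block consists of its level and the names of its endpoints, where 0 and $\infty$ have fixed names.

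Call $X$ *typical* if, for every $\theta<\Theta$, each run of consecutive letters without a $\theta$-anchor satisfies $\sum1/\max\{r(c),\theta\}\le1/4$. This fails with probability at most $Ln^2e^{-L/4}\le n^{-10}$. An atypical text has no windows and is mapped to zero. The rest of the construction concerns typical texts.

**Windows.** A letter $c$ is *$\theta$-hidden* if $r(c)<\theta$. Choose $\rho$ uniformly in $[1,2)$. A block $v$ is *$\theta$-full* if it contains at least $\lfloor\rho\theta_v\rfloor$ letters that are $\theta$-hidden.

The root is the *window* of generation 0. The *children* of a window $W$ are the topmost $\theta_W$-full blocks strictly below $W$; they are windows of the next generation. Windows of generations $1,\dots,K$ are *active*. An active window $W=[q,q')$ *reaches* $z$ if $q-\theta_W/L^2\le z\le q'+\theta_W/L^2$.

**Lemma 2.3 (Windows).**

*(i) A window $W$ contains at most $\theta_W/2$ letters that are $\theta_W$-hidden, and each lies in a child. A child $v$ contains at least $\theta_v$ and fewer than $4\theta_v$ of them.*

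*(ii) The levels of the windows of generation $g\ge1$ sum to at most $2^{1-g}|X|$. The levels of the windows at or below a block of level $\theta$ sum to at most $8\theta$.*

*(iii) For each fixed $z\ge1$, the expected number of active windows reaching $z$ is $O(K)$.*

*Proof.* (i) For the root, the first claim holds because $|X|\le\Theta/2$. At level 1 nothing is hidden. At any other level $\theta$, typicality gives at most $\lfloor\theta/4\rfloor+1\le\theta/2$ hidden letters. A block of level 1 that contains a $\theta_W$-hidden letter is $\theta_W$-full, so each such letter lies in a child. Finally, a child $v$ is $\theta_W$-full, while the block directly above it, of level $2\theta_v$, is not.

(ii) By (i), the levels of the children of $W$ sum to at most $\theta_W/2$, and those of the root's children sum to at most $|X|$. This proves the first claim, and the second claim for the root. For any other block $u$ of level $\theta$, let $W$ be the lowest window strictly above $u$. The block directly above $u$ is not $\theta_W$-full. So the children of $W$ at or below $u$ have total level less than $4\theta$. Their descendants add at most as much again.

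(iii) At most two windows of each generation have $z\in[q,q']$. Any other window of level $\theta$ that reaches $z$ has an endpoint that is a $\theta$-anchor at distance in $(0,\theta/L^2]$ from $z$. The expected number of such anchors is at most $2/L$, and each bounds two blocks of level $\theta$. Sum over the at most $L$ levels. □

**Contents.** For a window $W$ and an interval $I=[\ell,\ell')\supseteq W$, the *content* $Z(W,I)$ consists of:

- the letters of $X$ in $I$ that are not $\theta_W$-hidden;
- the pins of $X$ whose positions lie in $I$;
- for each child $v$, a new pin of weight $\theta_v$ at the left endpoint of $v$, named by $h$ and the identity of $v$.

All positions are translated so that $\ell$ becomes 1. By Lemma 2.3(i), each new pin spans a subinterval of its child. The content therefore has load at most $H-h+1$, and $\Phi$ applies to it. The root's content $Z_0$, taken with $I=[0,\infty)$, has no letters.

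**The embedding.** An active window $W=[q,q')$ has the *thresholds* $\tau=2^{-i}\theta_W$ for $0\le i\le K$. For each threshold put $R=\lfloor\tau/L^2\rfloor$. Choose $I=[\ell,\ell')$ with $\ell$ and $\ell'$ uniform integers in $[q-R,q]$ and $[q',q'+R]$; an infinite endpoint stays infinite. By typicality, all these contents satisfy $\sigma\le4$.

Let $\chi_\tau$ be an independent hash of scale $\tau/\kappa$. Index windows by their identities, and define
$$G(X)=\Phi(Z_0)\ \oplus\sum_{W\text{ active}}\ \sum_\tau\ \tau\cdot\mathbb E_I\ e\big(W,\tau,\chi_\tau(\Phi(Z(W,I)))\big).$$
The map $F_h$ will be an absolute constant times the average of $G$. The next lemma then gives Proposition 2.2(a).

**Lemma 2.4 (Expansion).** *Suppose that the $h$-texts $X,X'$ differ by an erasure or a stretch. Then $\mathbb E\|G(X)-G(X')\|=O(K^2\kappa A)$. For a pin change of size $d$, the expectation is $O(K^2\kappa Pd)$.*

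*Proof.* For a window that is active in both texts, and for each threshold, we couple the two random intervals. An outcome of the coupling contributes at most $2\tau$. By Fact 1.1, it also contributes at most $2\kappa\|\Phi(Z)-\Phi(Z')\|$ in expectation, where $Z,Z'$ are the two contents. We repeatedly use $\tau/(R+1)\le L^2\le P$. The root term satisfies the same estimates, with no coupling needed.

*Pin change.* The windows are the same in both texts, and we use equal intervals. Consider a pin that moves by $g$ less than its weight. The probability that $I$ contains exactly one of its two positions is at most $2g/(R+1)$. It is zero unless $W$ reaches one of these positions. By Lemma 2.3(iii), these events contribute $O(K^2L^2d)$ in total.

Outside these events, the contents differ by a pin change. Each pin contributes at most its original amount to the size, and does so only in windows reaching one of its positions. This contributes $O(K^2\kappa Pd)$.

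*Stretch.* Names, anchors and windows correspond under the stretch. Couple the intervals so that their endpoints also correspond. This fails with probability at most $2/(R+1)$. When it succeeds, the contents are equal or differ by a stretch. Only windows reaching $z$ are affected, so the total is $O(K^2(L^2+\kappa A))$.

*Erasure.* We always have $\|G(X)\|=O(HnP)$, so outcomes in which either text is atypical contribute $O(P)$.

Suppose that an occurrence of $c$ is erased. Let $p_1<\dots<p_m$ be the positions of $c$ in $X$. Put $g_j=p_{j+1}-p_j$ and $g_m=\infty$. The name $(c,m)$ disappears. Every other name $(c,j)$ stays in place or moves from $p_j$ to $p_{j+1}$, and names of other letters do not move.

Conditions (R1) and (R2) give $\sum_j\min\{1,g_j/r(c)\}=O(b)$. Moreover,
$$\frac{\min\{\theta,g_j\}}{\max\{r(c),\theta\}}\le\min\{1,g_j/r(c)\}.$$
Therefore
$$S:=\sum_\theta\ \sum_{j:\,(c,j)\text{ is a }\theta\text{-anchor}}\min\{\theta,g_j\}\qquad\text{satisfies}\qquad\mathbb ES=O(bL^2).\tag{2.3}$$

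Describe a block by its identity, the identities of the blocks directly below it, and the set of levels $\theta$ for which it is $\theta$-full. A block of either text is *unstable* if the other text has no block with the same description. Let $T$ be the sum of the levels of the unstable blocks. We claim that
$$\mathbb ET=O(bL^3).\tag{2.4}$$

Call $(c,j)$ *$\theta$-disturbed* if it is a $\theta$-anchor and either $j=m$ or some $\theta$-anchor lies strictly between $p_j$ and $p_{j+1}$. By independence, this has probability at most
$$\frac L{\max\{r(c),\theta\}}\cdot\min\{1,Lg_j/\theta\}.$$
So the expected number of $\theta$-disturbed names is $O(bL^2/\theta)$. After these names are removed, both texts have the same sequence of $\theta$-anchors. Inserting or removing one name in that sequence changes $O(1)$ identities at level $\theta$, and $O(1)$ lists of lower blocks at level $2\theta$. Such changes contribute $O(bL^3)$ to $\mathbb ET$.

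Now consider a block $v$ whose identity occurs in both texts. Each of its at most $L$ counts of hidden letters changes by at most the total movement of its endpoints, plus 1 if it contains the erased letter. The number $\lfloor\rho\theta_v\rfloor$ is uniform on $\theta_v$ integers. Hence changes of fullness contribute $O(L(\mathbb ES+L))$ to $\mathbb ET$. This proves (2.4).

If a window and all blocks above it are stable, then it is a window in both texts, with the same generation and parent. By Lemma 2.3(ii), all other windows have total level $O(T)$.

For windows active in both texts, couple the intervals to be equal with maximum probability. There are four contributions.

1. Windows that are active in only one text contribute $O(T)$.
2. An endpoint that moves by $g$ makes the coupling fail with probability at most $\min\{1,g/(R+1)\}$. These failures contribute $O(KL^2S)$.
3. The new pins change by total size $O(S+T)$. This contributes $O(K\kappa P(S+T))$.
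4. The erased letter affects only windows reaching its position. This contributes $O(K^2\kappa A)$ in expectation.

Since $A=bL^3P$, equations (2.3) and (2.4) bound the expected total by $O(K^2\kappa A)$. □

For contraction, fix $h$-texts $X,Y$ and fix the anchors and $\rho$ so that both texts are typical. Let $W$ be an active window of $X$. Say that $W$ *passes* at threshold $\tau$ if it is also active in $Y$, and some contents $Z,Z'$ available for $(W,\tau)$ in $X,Y$ satisfy $\|\Phi(Z)-\Phi(Z')\|<\tau$.

**Lemma 2.5 (Separation).** *If $W$ does not pass at $\tau$, then the coordinates indexed by $(W,\tau)$ contribute at least $\tau$ to $\mathbb E_\chi\|G(X)-G(Y)\|$.*

*Proof.* This is immediate if $W$ is not active in $Y$, so assume that it is. We first cover the contents in $X$ by few sets of small diameter.

Moving an endpoint of $I$ outward by one step adds at most one letter and the pins at one position. For the left endpoint it also applies a stretch. So $\Phi$ changes by at most $10A$ plus $P$ times the weight of those pins.

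Among the $R$ positions crossed by an endpoint, at most $H$ pins have weight at least $R$, because all such pins span the last of these positions. The other pins have total weight at most $2HR$. We can therefore divide the range of each endpoint into $O(\kappa HA)$ segments, within each of which $\Phi$ changes by at most $\tau/(8\kappa)$. This divides the contents into $O(\kappa HA)^2\le t^{13}$ sets whose images have diameter at most $\tau/(4\kappa)$.

Choose a representative in each set, and let $Q$ be the set of their hash values. A random content from $X$ hashes into $Q$ with probability at least $3/4$. A random content from $Y$ does so with probability at most $t^{13}e^{-\kappa}\le1/4$. The expected $\ell_1$ distance between the two distributions of hash values is therefore at least 1. □

**Lemma 2.6 (Contraction).** *Let $d=\mathbb E_\chi\|G(X)-G(Y)\|$. Then $J(X,Y)=O\big(d+(K\eta+2^{-K})|X|\big)$.*

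*Proof.* Let $d_W$ be the contribution to $d$ of an active window $W$ of $X$. Call $W$ *good* if it passes at some threshold, and let $\tau_W$ be the least such threshold. Lemma 2.5 gives
$$\tau_W\le2d_W+2^{-K}\theta_W\ \text{ if $W$ is good},\qquad\theta_W\le d_W\ \text{ otherwise}.\tag{2.5}$$

For a good window, let $\delta_W$ be the position of its left endpoint in $Y$ minus its position in $X$. Take contents $Z,Z'$ witnessing that $W$ passes at $\tau_W$, and put $E_W=2\tau_W+\eta|Z|$. Apply (2.2), and undo the translations of the two contents. This gives a function $\alpha_W$ on the positions of $X$ with two properties:

- $|\alpha_W-\delta_W|\le E_W$ everywhere;
- $V(\alpha_W)$ plus the costs of the tokens of $Z$ against $Z'$ is at most $E_W$.

A token inherited from $X$ costs no more against $Y$ than against $Z'$. For the root, (2.2) similarly gives a field $\alpha_0$ whose variation and cost total at most some $E_0\le d$.

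Declare the root *used*. A child $v$ of a used window $W$ is used if it is active and good, and its new pin has cost $\pi_v<\theta_v$ under $\alpha_W$. In that case $\pi_v=|\alpha_W(q_v)-\delta_v|$, where $q_v$ is the left endpoint of $v$.

At each position, let $\Delta$ agree with the function of the deepest used window containing that position, and let $\Delta=0$ on the negative integers. Equivalently,
$$\Delta=\alpha_0+\sum_{v\text{ used},\ v\ne\text{root}}(\alpha_v-\alpha_{W(v)})\,\mathbf 1_v,$$
where $W(v)$ is the parent of $v$.

Write $V_v$ for variation within $v$. On $v$ we have
$$|\alpha_v-\alpha_{W(v)}|\le E_v+\pi_v+V_v(\alpha_{W(v)}).$$
So the term for $v$ has variation at most $3E_v+2\pi_v+3V_v(\alpha_{W(v)})$. The children of a window are disjoint, and hence $V(\Delta)=O(\sum_{W\text{ used}}E_W)$.

Next consider a token of $X$, and let $W$ be the deepest used window containing it. If the token belongs to the content of $W$, its cost is included in $E_W$. Otherwise it is a $\theta_W$-hidden letter in an unused child $v$, and $v$ contains fewer than $4\theta_v$ such letters. There are three reasons why $v$ can be unused.

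- It has generation $K+1$. These children have total level at most $2^{-K}|X|$.
- It is active but not good. Then $\theta_v\le d_v$.
- Its pin costs $\theta_v$. This cost is included in $E_W$.

Thus $J(X,Y)=O(\sum_{W\text{ used}}E_W+d+2^{-K}|X|)$.

Finally, windows of one generation are disjoint, and a content extends its window by at most $2\theta_W$ positions. By Lemma 2.3(ii), the chosen contents have $O(K|X|)$ letters in total. Now (2.5) completes the proof. □

Both texts are typical with probability at least $1/2$. Averaging Lemma 2.6 gives Proposition 2.2(b) and completes the induction. The implicit constants in this subsection do not depend on $C$, so a sufficiently large $C$ works for all $h$. □

### 2.4 From strings to regular texts

**Lemma 2.7.** *There is a map $F$ from $t$-bounded strings of length at most $n$ to $L_1$ such that one deletion changes $F$ by $O(HLA_H)$, and*
$$J(x,y)\le\|F(x)-F(y)\|+|x|/t .$$

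*Proof.* Choose $\gamma$ uniformly in $[0,1)$. For $1\le i<H$, independently choose a uniform integer $k_i\in[b^i,2b^i)$. Let $d_i(p)$ be the distance from $p$ to the $k_i$th nearest occurrence of $x[p]$, counting $p$ itself. If there are too few occurrences, put $d_i(p)=n$. Define
$$r_i(p)=2^{\lfloor\log d_i(p)+\gamma\rfloor},$$
so that $r_i(p)/2<d_i(p)<2r_i(p)$. Let $r_0=1$, and let $r_H$ be the least power of two that is at least $n$. Let $\tilde x$ be the text whose letter at $p$ consists of $x[p]$ and these scales.

We claim that $\tilde x$ is an $H$-text. Condition (R1) is clear. For (R2), fix a letter and an interval of $r_i$ positions. If $r_i<8r_{i-1}$ or $r_{i-1}>n/2$, eight intervals suffice.

Otherwise, consider any occurrence of the letter. The underlying character appears at most $2b^i$ times within distance $r_i/2$ of it, and at least $b^{i-1}$ times within distance $2r_{i-1}$. In each quarter of the interval, take a maximal set of occurrences of the letter with pairwise distances greater than $4r_{i-1}$. Their neighborhoods of radius $2r_{i-1}$ are disjoint, and all lie within distance $r_i/2$ of any one of the chosen occurrences. So the set has at most $2b$ members. Their neighborhoods of radius $4r_{i-1}$ cover all occurrences of the letter in the quarter, and each is covered by nine intervals of length $r_{i-1}$. This proves (R2).

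Now delete the character at position $z$ in two stages: first erase it, then close the gap. Fix $i$.

The first stage can affect only the $O(b^i)$ nearest equal characters. For each, it replaces the $k_i$th distance by at most the $(k_i+1)$st. Given $\gamma$, the rounded distance is a monotone function of $k_i$ with $O(L)$ values. It therefore changes with probability $O(L/b^i)$.

The second stage changes $d_i(p)$ by at most 1, and only if $|p-z|\le d_i(p)$. So it changes $r_i(p)$ with probability $O(1/|p-z|)$.

In total, $O(HL)$ letters change in expectation. After these are erased from both texts, the texts differ by one stretch.

Let $F(x)$ be the average of $F_H(\tilde x)$. Both assertions follow from Proposition 2.2, since $J(x,y)\le J(\tilde x,\tilde y)$ and $\eta_H\le1/t$. □

### 2.5 Removing the additive error

*Proof of Theorem 2.1.* Let $\nu(p)$ be the character $x[p]$ together with its rank among equal characters. For $0\le j\le\lceil\log n\rceil$, let $x_{p,j}$ be the substring of length $2^j$ starting at $p$, truncated at the end of $x$. Let $\chi_j$ be a hash of scale $2^j/t$. Let $x^*$ be the 0-text that has the letter $\nu(p)$ at position $tp$. Define $f$ to be the average of
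$$\bigoplus_jF(x_{1,j})\ \ \oplus\ \ \frac1t\sum_{p,j}e\big(j,\nu(p),\chi_j(F(x_{p,j}))\big)\ \ \oplus\ \ \frac1tF_0(x^*).$$

*Expansion.* Let $B=O(HLA_H)$ be the bound of Lemma 2.7, and consider one deletion. The first part changes by $O(LB)$.

In the second part, at most $t$ names $\nu(p)$ change, which costs $O(1)$ for each $j$. At most $2^j$ substrings $x_{p,j}$ contain the deleted position. Each changes by at most two insertions or deletions, so its hash changes with probability at most $2Bt/2^j$. The second part therefore changes by $O(LB)$.

The text $x^*$ changes by $O(t)$ erasures and stretches, or their inverses. So the third part changes by $O(A_0)$. The total expansion is
$$O(LB)=O\big(bH^4L^7(C\log^3t)^H\big)=(\log n)^7\,2^{O(\psi(t))}.$$

*Contraction.* Put $d=\|f(x)-f(y)\|$. If the name $\nu(p)$ occurs in $y$, let $p+\delta(p)$ be its position there.

The third part gives $J(x^*,y^*)\le td$. Here Section 2.2 has no additive error. Discard the positions whose letters have nonzero cost under an optimal field. At most $td$ positions are discarded. Along the others, the variation of $\delta$, starting from zero, is at most $d$.

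Also discard every $p$ such that, for some $j$,
$$\|F(x_{p,j})-F(y_{p+\delta(p),j})\|\ge2^j/t .$$
Each such position contributes at least $1/(2t)$ to the second part. Altogether at most $3td$ positions are discarded.

Cut $x$ immediately before each surviving position. On a piece of length 1 starting at a survivor $p$, use the constant displacement $\delta(p)$, which has cost zero.

For a piece of length $\ell\ge2$ starting at a survivor $p$, choose $j$ with $\ell\le2^j<2\ell$. Lemma 2.7 gives $J(x_{p,j},y_{p+\delta(p),j})\le4\ell/t$. On this piece, use the corresponding field, translated and increased by $\delta(p)$.

The initial piece may contain no survivor. If its length is $\ell_0\ge1$, the first part of $f$ and Lemma 2.7 give it a field whose variation and cost total at most $d+2\ell_0/t$.

The pieces of these last two kinds have total length at most $6td$. The supremum of a field is at most its variation. So joining all the pieces gives a field whose variation and cost total $O(d)$.

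Thus $J(x,y)=O(d)$, and by symmetry $J(y,x)=O(d)$. By (2.1), $\mathrm{ED}(x,y)=O(d)$. □

## 3 Applications

### 3.1 The optimal distortion

We use two lower bounds. Andoni and Krauthgamer [2] show that the Ulam metric on strings of length $n$ requires $\ell_1$ distortion $\Omega(\log n/\log\log n)$. The preprint [11] shows that, for every sufficiently large $d$, binary strings of length at most $d$ require distortion $2^{\Omega(\sqrt{\log d\log\log d})}$.

**Corollary 3.1.** *For all sufficiently large $n$ and all $1\le t\le n$,*
$$\log D(n,t)=\Theta(\log\log n+\psi(t)).$$
*In particular, $D(n,t)=(\log n)^{O(1)}$ if and only if $\log t=O((\log\log n)^2/\log\log\log n)$.*

*Proof.* Theorem 2.1 gives the upper bound. Permutations and strings of length at most $t$ are both $t$-bounded, so both lower bounds apply. The larger of their logarithms is at least the average of the two. For bounded $t$, the first lower bound suffices. The last assertion restates the condition $\psi(t)=O(\log\log n)$. □

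### 3.2 One embedding for all strings

The value of $t$ need not be known in advance, and only one of the two strings needs to be $t$-bounded.

**Theorem 3.2.** *For every $n\ge2$ and every finite alphabet, there is a map $f$ from all strings of length at most $n$ to $\ell_1$ with the following property. For every $t$ and all $x,y$, at least one of which is $t$-bounded,*
$$\frac{\mathrm{ED}(x,y)}{(\log n)^8\,2^{O(\psi(t))}}\le\|f(x)-f(y)\|\le\mathrm{ED}(x,y).$$

*Proof.* First fix $t$. Choose a uniform integer $k\in[2t,4t)$, and let $\pi(x)$ be $x$ with every character that occurs more than $k$ times removed. One deletion changes the status of a character with probability at most $1/(2t)$. So it changes $\pi(x)$ by at most three edits in expectation.

Let $f_t(x)$ consist of two parts. The first is the average of the noncontracting embedding of Theorem 2.1, for $4t$-bounded strings, applied to $\pi(x)$. The second is twice the vector $N(x)$ of character counts. On all strings, $f_t$ has expansion $(\log n)^7\,2^{O(\psi(t))}$.

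If $x$ is $t$-bounded, then $\pi(x)=x$. A character removed from $y$ occurs more than $2t$ times in $y$ and at most $t$ times in $x$. So at most $2\|N(x)-N(y)\|$ positions are removed from $y$. It follows that $\mathrm{ED}(x,y)\le\|f_t(x)-f_t(y)\|$.

Now concatenate the maps $f_t$ over the $O(\log n)$ powers of two $t\le2n$. Divide each by its expansion bound and by the number of maps. □

### 3.3 Strings with few copies of each substring

Bounded occurrence forces a large alphabet when $t\ll n$. The following extension also applies to binary strings. Its case $t=1$ is the class of non-repetitive strings studied in [4, 7].

**Corollary 3.3.** *Consider the strings of length at most $n$ in which every substring of length $q$ occurs at most $t$ times. Their edit distance embeds into $\ell_1$ with distortion $q(\log n)^7\,2^{O(\psi(t))}$.*

*Proof.* As in [7], pass to the sequence of substrings of length $q$, after appending $q-1$ fresh characters. This sequence is $t$-bounded. One edit changes it by at most $q$ edits. Taking the first character of each entry recovers the original string, so distances do not decrease. Apply Theorem 2.1. □

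### 3.4 Sketching

**Corollary 3.4.** *For every $k\ge1$, $t$-bounded strings of length at most $n$ have public-coin sketches of $O(1)$ bits that distinguish, with probability at least $2/3$, edit distance at most $k$ from edit distance greater than $k(\log n)^7\,2^{O(\psi(t))}$.*

*Proof.* Let $f$ be the noncontracting embedding of Theorem 2.1, with expansion $D$. Apply a hash of scale $Dk$ to $f(x)$, and map the hash value to a shared random bit. The two bits agree with probability at least $(1+e^{-1})/2$ when the distance is at most $k$. They agree with probability at most $(1+e^{-2})/2$ when it exceeds $2Dk$. A constant number of repetitions separates the two cases. □
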